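# Generic Hölder stability of KKT points in nonconvex vector optimization below Sard's threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the distance from approximate KKT points of a nonconvex vector optimization problem to exact ones. The problem is finite dimensional and has $m$ objectives and semialgebraic cones. Its data are of class $C^r$ with $r\ge (m+3)/2$, which is about half the smoothness required by Sard's theorem. For almost every tilt of the objective and shift of the constraints, and every $\eta>0$, a point satisfying stationarity, feasibility and complementarity up to $\varepsilon$ lies within $O\big((\varepsilon\log^{1+\eta}(1/\varepsilon))^{1/m}\big)$ of a KKT point, uniformly for bounded points and multipliers. KKT points persist at the same rate under $C^1$ perturbations of the data. If $r<m+1$, the estimate can fail with $\eta=0$. If $r<(m+1)/2$, the exponent $1/m$ can fail, and if $r<\max\{2,(m-1)/2\}$, no prescribed rate holds generically for all problems. For vector variational inequalities and for systems of at least two equations, we determine the smoothness threshold exactly.

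**Key words:** vector optimization · approximate KKT points · error bounds · generic stability · Sard's theorem

**Mathematics Subject Classification:** 90C29 · 90C31 · 49J53 · 58K05

## 1 Introduction

This paper asks how close an approximate KKT point is to a genuine one. Algorithms commonly stop when the optimality conditions hold up to a tolerance $\varepsilon$ (see [1, 6]). Durea, Dutta and Tammer [5] introduced $\varepsilon$-KKT points for vector problems. They proved that, under a Mangasarian–Fromovitz condition, limits of such points are KKT points. This gives no estimate in terms of $\varepsilon$, and it does not say whether KKT points survive a change of the data. For an individual smooth problem, convergence can be arbitrarily slow and KKT points can disappear. We therefore consider almost every member of a family of tilted problems.

Error bounds for vector problems are known under linearity or strong convexity (see [13] and its references), and characterizations for a merit function are given in [7]. Generic regularity is usually obtained from transversality, as in [12], or from semialgebraicity of the data, as in [4]. With $m$ objectives, the KKT system has $m-1$ more unknowns than equations. Sard's theorem [11] then gives a generic linear error bound for data of class $C^{m+1}$. With less smoothness, the system can be singular for a set of tilts of positive measure. We know of no earlier generic error bound for general nonconvex data in that range.

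We show that stability lasts much longer than regularity. For data of class $C^r$, $r\ge1$, the results are as follows. The positive ones assume semialgebraic cones and bounded points and multipliers, and they need no constraint qualification.

| Smoothness | Generic distance from an $\varepsilon$-KKT point to the KKT set |
|---|---|
| $r\ge m+1$ | $O(\varepsilon)$, by the classical argument |
| $(m+3)/2\le r<m+1$ | $O\big((\varepsilon\log^{1+\eta}(1/\varepsilon))^{1/m}\big)$ for all $\eta>0$; can fail for $\eta=0$ |
| $r<(m+1)/2$ | can fail to be $O(\varepsilon^\alpha)$ for some $\alpha<1/m$ |
| $r<\max\{2,(m-1)/2\}$ | any prescribed rate can fail |

The exponent does not depend on the number of variables or constraints. The definition in [5] omits complementarity; for that notion the positive results hold with $m$ replaced by $m$ plus the dimension of the constraint space. For optimization problems with $m\ge2$, we locate the smoothness threshold for the exponent $1/m$ only to within one derivative. For $m=1$, and for vector variational inequalities, the threshold is exact.

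The idea is to discard only the singularities of corank at least two. Moreira's form of Sard's theorem [10], which sharpens estimates of Yomdin [15], does this with half the usual smoothness. At corank one, the intermediate value theorem can replace the implicit function theorem. Our counterexamples build on the nested cube constructions of Whitney [14] and Kaufman [9]. One of them also uses bumps with thin gradient range, a device familiar from [3]. Gradients are more rigid than general maps (see [8] for a recent result), so they need separate constructions.

Section 2 treats systems of equations, Section 3 treats KKT systems with cone constraints, and Section 4 contains the counterexamples.

## 2 The case of equations

All spaces are Euclidean, $\mathbb B$ is the closed unit ball, and "almost every" refers to Lebesgue measure. For real $s\ge0$, a map is of class $C^s$ if it has continuous derivatives up to order $\lfloor s\rfloor$ and, for noninteger $s$, the highest ones are locally Hölder with exponent $s-\lfloor s\rfloor$. For small $\varepsilon>0$ we write
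$$\omega_{\mu,\eta}(\varepsilon):=\big(\varepsilon\log^{1+\eta}(1/\varepsilon)\big)^{1/\mu}.$$

**Theorem 2.1** [10] *Let $\Omega\subset\mathbb R^N$ be open, let $\Phi:\Omega\to\mathbb R^d$ be of class $C^s$ with $s\ge1$, and let $0\le p<d\le N$ be integers. The image under $\Phi$ of $\{x\mid\operatorname{rank}\nabla\Phi(x)\le p\}$ has zero Hausdorff measure of dimension $p+(N-p)/s$.*

The next lemma is a quantitative form of the classical fact that a function has only countably many local extreme values.

**Lemma 2.2** *Let $\varphi:[0,1]^\mu\to\mathbb R$ be continuous, let $\eta>0$, and put $\varepsilon_j:=2^{-j\mu}j^{-1-\eta}$. Let $V_j$ be the set of minima and maxima of $\varphi$ over the closed dyadic subcubes of side $2^{-j}$. Then almost every $c\in\mathbb R$ satisfies*
$$\operatorname{dist}(c,V_j)>\varepsilon_j\quad\text{for all large }j.\tag{1}$$
*For such $c$ and $j$, if one of these cubes $J$ contains a point $t$ with $|\varphi(t)-c|\le\varepsilon_j$, then*
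$$\min_J\varphi<c-\varepsilon_j,\qquad \max_J\varphi>c+\varepsilon_j.\tag{2}$$

**Proof.** The set $V_j$ has at most $2\cdot2^{j\mu}$ elements, so its $\varepsilon_j$-neighborhood has measure at most $4j^{-1-\eta}$. The Borel–Cantelli lemma gives (1). Since $\max_J\varphi\ge c-\varepsilon_j$ and this maximum belongs to $V_j$, it exceeds $c+\varepsilon_j$. The minimum is treated in the same way. □

**Theorem 2.3** *Let $d\ge1$, $k\ge0$, let $\Omega\subset\mathbb R^{d+k}$ be open, and let $\Phi:\Omega\to\mathbb R^d$ be of class $C^s$ with $s\ge(k+2)/2$. For almost every $a\in\mathbb R^d$, every compact $D\subset\Omega$ and every $\eta>0$, there are $C,\varepsilon_0>0$ with the following property.*

*Let $0<\varepsilon<\varepsilon_0$, and let $x\in D$ satisfy $\|\Phi(x)-a\|\le\varepsilon$. Let $\Psi$ be continuous, with $\|\Psi-\Phi\|\le\varepsilon$, on the ball $x+C\omega_{k+1,\eta}(\varepsilon)\mathbb B$. Then the equation $\Psi=a$ has a solution in this ball.*

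*If $s\ge k+1$, the same holds with $\varepsilon$ in place of $\omega_{k+1,\eta}(\varepsilon)$.*

**Proof.** It suffices to treat one $\eta$, because we can then take a sequence of values tending to zero. Put $\mu:=k+1$. The proof has two steps.

*Step 1: the exceptional values.* Let $E_0$ be the image of the set where $\operatorname{rank}\nabla\Phi\le d-2$. It is empty if $d=1$. Otherwise it is null by Theorem 2.1, since $d-2+(k+2)/s\le d$.

Near any point where the rank is at least $d-1$, the inverse function theorem gives a closed cube $P\subset\mathbb R^{d-1}$ and a $C^1$ diffeomorphism $h$, defined near $P\times[0,1]^\mu$, such that
$$\Phi(h(p,t))=(p,\varphi(p,t))$$
up to the order of the components. Countably many of the open sets $O_h:=h(\operatorname{int}(P\times[0,1]^\mu))$ cover all such points.

For each of these charts, let $E_h$ consist of the pairs $(p,c)\in P\times\mathbb R$ for which (1) fails for $\varphi(p,\cdot)$. The extreme values over a cube depend continuously on $p$, so $E_h$ is a Borel set. It is null by Lemma 2.2 and Fubini's theorem. Fix $a$ outside $E_0$ and all the $E_h$.

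*Step 2: solving the equation.* The compact set $D\cap\Phi^{-1}(a)$ is covered by finitely many sets $O_h$, each meeting $\Phi^{-1}(a)$. For small $\varepsilon$, these sets contain every $x\in D$ with $\|\Phi(x)-a\|\le\varepsilon$. We may thus work in one chart, with $a=(p_0,c)$, $p_0\in\operatorname{int}P$, and $x=h(p,t)$.

Let $L$ be a Lipschitz constant of $\varphi$ for the maximum norm. Then
$$|\varphi(p_0,t)-c|\le(1+L)\varepsilon.$$
Let $j$ be the largest integer with $\varepsilon_j\ge(1+L)\varepsilon$, and let $J$ be a dyadic cube of side $2^{-j}$ containing $t$. For small $\varepsilon$, the index $j$ is large enough for (2) to apply to $\varphi(p_0,\cdot)$. Let $\gamma:[-1,1]\to J$ run along the segment from a minimizer to a maximizer of this function.

On the box $\{\|p'-p_0\|_\infty\le\varepsilon\}\times[-1,1]$, consider the map
$$(p',\tau)\mapsto\Psi\big(h(p',\gamma(\tau))\big)-a.$$
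For $i<d$, its $i$-th component differs from $(p'-p_0)_i$ by at most $\varepsilon$. It therefore has opposite weak signs on the two corresponding faces. The last component exceeds $\varepsilon_j-L\varepsilon-\varepsilon\ge0$ for $\tau=1$, and is likewise negative for $\tau=-1$. By the Poincaré–Miranda theorem, the map has a zero.

All points $h(p',\gamma(\tau))$ used here lie within $O(\varepsilon+2^{-j})$ of $x$. We have $j\le\log_2(1/\varepsilon)$ and $\varepsilon_{j+1}<(1+L)\varepsilon$, whence $2^{-j}=O(\omega_{\mu,\eta}(\varepsilon))$. Taking $C$ large proves the first assertion.

If $s\ge k+1$, almost every $a$ is a regular value by Sard's theorem. The charts can then be chosen with $\Phi(h(p,t))=p\in\mathbb R^d$. The same sign argument, with $t$ fixed, gives a solution at distance $O(\varepsilon)$. □

The choice $\Psi=\Phi$ gives an error bound. The choice $x\in\Phi^{-1}(a)$ shows that every solution persists, including the singular ones.

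## 3 The case of KKT systems

Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $Z=\mathbb R^l$, and let $f:X\to Y$, $g:X\to Z$. We use the following assumptions:

$(A_K)$ $K\subset Y$ is a closed, convex, pointed, semialgebraic cone, and $e\in\operatorname{int}K$;

$(A_Q)$ $Q\subset Z$ is a closed, convex, semialgebraic cone;

$(A_r)$ $f$ and $g$ are of class $C^r$.

Polyhedral, second-order and semidefinite cones are admissible. Equality constraints are included, since $Q$ may have empty interior. For $(v,u)\in X\times Z$, consider the problem, ordered by $K$,
$$(\mathcal P_{v,u})\qquad\text{minimize } f(x)-\langle v,x\rangle e\quad\text{s.t. } g(x)-u\in-Q.$$
With $K^*$ and $Q^*$ denoting the dual cones, put
$$\Lambda:=\{y^*\in K^*\mid\langle y^*,e\rangle=1\},$$
$$\Gamma_0:=(-Q)\times Q^*,\qquad\Gamma_c:=\{(w,z^*)\in\Gamma_0\mid\langle z^*,w\rangle=0\}.$$

**Definition 3.1** *Let $\Gamma\in\{\Gamma_c,\Gamma_0\}$ and $\varepsilon\ge0$. A point $x$ is an $\varepsilon$-KKT point of $(\mathcal P_{v,u})$, with multiplier $z^*$, if there are $y^*\in\Lambda$ and $w$ such that $(w,z^*)\in\Gamma$ and*
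$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)-v\|+\|g(x)-u-w\|\le\varepsilon.$$
*For $\varepsilon=0$ we call $x$ a KKT point.*

The choice $\Gamma_c$ gives the usual KKT conditions, and $\Gamma_0$ gives those of [5, Definition 2.3]. We set
$$\mu:=m\ \text{ for }\Gamma_c,\qquad\mu:=m+l\ \text{ for }\Gamma_0.$$

The corners of the cones will be removed by Hironaka's uniformization theorem.

**Theorem 3.2** [2, Theorem 0.1] *A nonempty closed semialgebraic set is the image, under a proper real analytic map, of a second countable real analytic manifold of the same dimension.*

Multiplying components by circles, we can give the manifold any larger pure dimension. We can now prove the main result.

**Theorem 3.3** *Assume $(A_K)$, $(A_Q)$ and $(A_r)$ with $r\ge(\mu+3)/2$. For almost every $(v,u)$ and all $R,\eta>0$, there are $C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

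*(i) Every $\varepsilon$-KKT point $x$ of $(\mathcal P_{v,u})$ with $\|x\|,\|z^*\|\le R$ lies within $C\omega_{\mu,\eta}(\varepsilon)$ of a KKT point.*

*(ii) Let $\tilde f,\tilde g$ be any $C^1$ maps with*
$$\|\nabla\tilde f-\nabla f\|+\|\tilde g-g\|+\|\nabla\tilde g-\nabla g\|\le\varepsilon\quad\text{on }(R+1)\mathbb B.$$
*Then every KKT point $x$ of $(\mathcal P_{v,u})$ with $\|x\|,\|z^*\|\le R$ lies within $C\omega_{\mu,\eta}(\varepsilon)$ of a KKT point of the problem with data $\tilde f,\tilde g,v,u$.*

*If $r\ge\mu+1$, then $\omega_{\mu,\eta}(\varepsilon)$ can be replaced by $\varepsilon$.*

**Proof.** The set $\Lambda$ is compact and semialgebraic, of dimension $m-1$. By Moreau's decomposition, $(w,z^*)\mapsto w+z^*$ is a semialgebraic bijection of $\Gamma_c$ onto $Z$. Hence $\dim\Gamma_c=l$, while $\dim\Gamma_0\le2l$.

Theorem 3.2 gives proper analytic surjections
$$y^*:N_1\to\Lambda,\qquad (w,z^*):N_2\to\Gamma,$$
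where $\dim N_1=m-1$ and $\dim N_2=l+\mu-m$. On $X\times N_1\times N_2$ define
$$\Phi(x,\xi,\zeta):=\big(y^*(\xi)\circ\nabla f(x)+z^*(\zeta)\circ\nabla g(x),\ g(x)-w(\zeta)\big).$$
The KKT points of $(\mathcal P_{v,u})$ are exactly the $x$-components of the solutions of $\Phi=(v,u)$.

The dimension of the domain exceeds that of the target by $k=\mu-1$. The map $\Phi$ is of class $C^{r-1}$, and $r-1\ge(k+2)/2$. Apply Theorem 2.3 in countably many product charts, and take $a=(v,u)$ outside the resulting null sets.

By properness, the set
$$D:=\{(x,\xi,\zeta)\mid\|x\|\le R,\ \|z^*(\zeta)\|\le R,\ \|\Phi(x,\xi,\zeta)-a\|\le1\}$$
is compact. Write it as a finite union of compact sets, each contained in a chart. A point $x$ as in (i) lifts to a point of $D$ where $\|\Phi-a\|\le\varepsilon$. Theorem 2.3 with $\Psi=\Phi$ gives (i).

For (ii), let $\Psi$ be defined like $\Phi$ from $\tilde f,\tilde g$. The multipliers are bounded on a compact neighborhood of $D$ on which $\|x\|\le R+1$. There $\|\Psi-\Phi\|\le C_1\varepsilon$, with $C_1$ independent of the perturbation. Theorem 2.3, applied with $C_1\varepsilon$, gives (ii).

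Finally, $r\ge\mu+1$ means $r-1\ge k+1$, so the last part of Theorem 2.3 applies. □

We next quantify the stability theorem of [5]. For $(\mathcal P_{v,u})$, let $T(\varepsilon)$ be the set of $\varepsilon$-KKT points in the sense of that paper: the point is feasible, $\|y^*\|=1$, and complementarity is not required. Its condition $(MF)$ at $x$ has the dual form
$$z^*\in Q^*,\ z^*\circ\nabla g(x)=0\ \Longrightarrow\ z^*=0.$$

**Corollary 3.4** *Assume $(A_K)$, $(A_Q)$ and $(A_r)$ with $r\ge(m+l+3)/2$. For almost every $(v,u)$ the following holds. If $(MF)$ is satisfied at all feasible points in $R\mathbb B$, then for every $\eta>0$ there is $C>0$ such that*
$$T(\varepsilon)\cap R\mathbb B\subset T(0)+C\omega_{m+l,\eta}(\varepsilon)\mathbb B\quad\text{for all small }\varepsilon>0.$$

**Proof.** By compactness, there is $c>0$ with $\|z^*\circ\nabla g(x)\|\ge c\|z^*\|$ for all $z^*\in Q^*$ and all feasible $x\in R\mathbb B$. Thus the multipliers are bounded for $\varepsilon\le1$. Also, $\langle y^*,e\rangle$ is bounded away from zero on the unit sphere of $K^*$. Divide the multipliers by this number and apply Theorem 3.3 with $\Gamma_0$. □

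**Remark 3.5** Theorem 3.3 also covers the modified $\varepsilon$-KKT points of [5, Definition 3.6], read with gradients. Such a point $\bar x$ is feasible, satisfies $\langle z^*,w\rangle\ge-\varepsilon$ for $w=g(\bar x)-u$, and is within $\sqrt\varepsilon$ of a point $\hat x$ with stationarity residual at most $\sqrt\varepsilon$. Let $(w',z')\in\Gamma_c$ be the Moreau decomposition of $w+z^*$. Then
$$\|w-w'\|^2=\|z^*-z'\|^2=-\langle w-w',z^*-z'\rangle\le\varepsilon.$$
Hence $\hat x$ is an $O(\sqrt\varepsilon)$-KKT point for $\Gamma_c$. Under the hypotheses and bounds of Theorem 3.3 with $\mu=m$, the point $\bar x$ is within $O(\omega_{m,\eta}(\sqrt\varepsilon))$ of a KKT point.

**Remark 3.6** The proof of Theorem 3.3 does not use that $\nabla f$ is a derivative. The theorem remains true when $\nabla f$ is replaced by any matrix field $G$ of class $C^{r-1}$, and $\nabla\tilde f$ by a continuous field. This gives the KKT system of a vector variational inequality.

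## 4 The case of low smoothness

A *modulus* is a positive nondecreasing function $\omega$, defined for small positive arguments, with $\omega(0+)=0$. A map $\Phi$ *violates $\omega$ at $a$* if there are a bounded sequence $(x_j)$ and positive numbers $\varepsilon_j\to0$ such that
$$\|\Phi(x_j)-a\|\le\varepsilon_j,\qquad\frac{\operatorname{dist}(x_j,\Phi^{-1}(a))}{\omega(\varepsilon_j)}\to\infty.$$
We use the same term for a problem at a tilt $v$, with $\varepsilon_j$-KKT points $x_j$ and the KKT set in place of $\Phi^{-1}(a)$.

Two standard estimates will be used repeatedly. The $C^s$ norm of a finite sum of maps with disjoint supports is at most a constant times the largest of their norms. If $\|D^ih\|_\infty\le A\lambda^{-i}$ for $0\le i\le\lfloor s\rfloor+1$, where $\lambda\le1$, then $\|h\|_{C^s}\le CA\lambda^{-s}$.

The first construction adapts Whitney's example [14].

**Lemma 4.1** *Let $1\le r<m+1$. There is a compactly supported $\varphi\in C^r(\mathbb R^m)$ such that $\partial_1\varphi$ violates $(\varepsilon\log(1/\varepsilon))^{1/m}$ at almost every $c\in[0,1]$.*

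**Proof.** Put $B:=3^m$ and start with a cube of side $a_0=1$. Divide each cube of level $j-1$ into $B$ congruent compartments. In each compartment take the concentric cube of side
$$a_j:=\tfrac13a_{j-1}\big(1-(j+1)^{-2}\big)\ge\tfrac12\,3^{-j}.$$
Label these children by $0,\dots,B-1$, giving the central one the label $B-1$. The cubes $Q_\tau$ of level $j$ are then indexed by words $\tau=(d_1,\dots,d_j)$. Let $x^\tau$ be the center of $Q_\tau$, and put $c_\tau:=\sum_{i\le j}d_iB^{-i}$.

Choose a smooth cutoff $\chi_\tau$ with values in $[0,1]$, equal to $1$ on $Q_\tau$ and supported in the interior of its compartment. We take it nonincreasing in $|x_1-x_1^\tau|$, with derivatives of order $i$ bounded by $C_i(j^23^j)^i$. Define
$$\varphi(x):=\sum_{j\ge1}\ \sum_{\tau\text{ of level }j}d_jB^{-j}(x_1-x_1^\tau)\chi_\tau(x).$$
Level $j$ has $C^r$ norm $O(j^{2r}3^{-j(m+1-r)})$, so $\varphi\in C^r$.

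Since $(x_1-x_1^\tau)\partial_1\chi_\tau\le0$, the $x_1$-derivative of each term is at most $d_jB^{-j}$, with equality on $Q_\tau$. Summing along branches gives
$$\partial_1\varphi\le c_\tau+B^{-j}\ \text{ on }Q_\tau,\qquad\partial_1\varphi(x^\tau)=c_\tau+B^{-j}.\tag{3}$$

Let $c=\sum d_iB^{-i}$ be irrational. Suppose that $d_j\ne0$ and that the next $\ell$ digits vanish. Apply (3) with $\tau=(d_1,\dots,d_{j-1},d_j-1)$. Then $|\partial_1\varphi(x^\tau)-c|\le\varepsilon:=B^{-j-\ell}$, while $\partial_1\varphi<c$ on $Q_\tau$. Therefore
$$\frac{\operatorname{dist}\big(x^\tau,(\partial_1\varphi)^{-1}(c)\big)^m}{\varepsilon\log(1/\varepsilon)}\ge\frac{B^\ell}{4^m(j+\ell)\log B}.\tag{4}$$

For large $i$, put $\ell_i:=\lceil\log_B(2^i\log i)\rceil$. The digit positions in $[2^i,2^{i+1})$ contain at least $c_12^i/i$ disjoint blocks of length $\ell_i+1$, where $c_1>0$. Each block consists of a nonzero digit followed by zeros with probability at least $c_2/(2^i\log i)$, where $c_2>0$. These events are independent, and $\sum1/(i\log i)=\infty$. Hence almost every $c$ has infinitely many such blocks. Along them, the right side of (4) is at least a positive multiple of $\log i$. □

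From now on $S:=[-\frac12,\frac12]^2$. The next two lemmas give maps whose values are very dense in $S$ and yet omit much of it.

We use the following tree of cubes in $\mathbb R^q$. Divide a unit cube into $b^q$ congruent compartments. In some of them take as a child the concentric cube of half the side, and repeat inside the children. Cubes $Q_\tau$ of level $j$ have side $(2b)^{-j}$. The cutoff $\chi_\tau$ is a rescaled copy of a fixed smooth function with values in $[0,1]$. It equals $1$ on $Q_\tau$ and is supported in the interior of its compartment.

The first lemma is a finite version of Kaufman's construction [9].

**Lemma 4.2** *Let $q\ge1$ and $s\ge0$. Put $\gamma=0$ if $s<q/2$; otherwise take any $\gamma>2-q/s$. There is $C>0$ such that, for each $\rho\in(0,1)$, there is a family of at most $C\rho^{-\gamma}$ smooth maps $F:\mathbb R^q\to\mathbb R^2$ with the following properties.*

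*(i) Each $F$ has a null range and satisfies $\|F\|_{C^s}\le C$.*

*(ii) The sets $F([-\frac12,\frac12]^q)$ are together $\rho$-dense in $S$.*

*If $s<q/2$, one map suffices.*

**Proof.** Put $B_1:=\lfloor b^{q/2}\rfloor$. Let $B_2$ be the least positive integer with $B:=B_1B_2>(2b)^s$. If $s<q/2$, then $B_2=1$ for large $b$. Otherwise $2\log B_2/\log B\to2-q/s$ as $b\to\infty$. Fix $b$ so large that $B_2^2\le B^\gamma$.

Start from $[-\frac12,\frac12]^q$. Give each cube $B_1^2$ children, labelled by $d\in\{0,\dots,B_1-1\}^2$. Let $J$ be the least integer with $\sqrt2B^{-J}\le\rho$, and put
$$F_0:=\sum_{j=1}^J\ \sum_{\tau=(d_1,\dots,d_j)}d_jB^{-j}\chi_\tau.$$
Since $B>(2b)^s$, the $C^s$ norm is bounded independently of $J$. At any point, the nonzero cutoffs belong to one branch, and all except possibly the last equal $1$. Thus the range of $F_0$ is a finite union of segments.

Take the $B_2^{2J}=O(\rho^{-\gamma})$ maps
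$$F_0+\sum_{j=1}^JB_1d'_jB^{-j}-(\tfrac12,\tfrac12),\qquad d'_j\in\{0,\dots,B_2-1\}^2.$$
The vectors $d_j+B_1d_j'$ run through all of $\{0,\dots,B-1\}^2$. Hence the values on the cubes of level $J$ form a grid of mesh $B^{-J}$ that is $\rho$-dense in $S$. □

For gradients we replace the segments by thin rectangles.

**Lemma 4.3** *Let $1\le r<2$. There is $C>0$ such that, for every $\rho>0$, some smooth $\psi:\mathbb R^2\to\mathbb R$ supported in $S$ satisfies $\|\psi\|_{C^r}\le C$ and has a gradient range that is $\rho$-dense in $S$ and of measure at most $1/2$.*

**Proof.** Choose an integer $L$ with $L>(L+2)(r-1)$. For a constant $\kappa\in(0,\frac12)$ to be fixed below, put
$$\ell_j:=(j!)^{-L},\qquad p_j:=\kappa^j(j!)^{-L-2},\qquad P_j:=\ell_j/\ell_{j+2}\in\mathbb N.$$
We construct *cells* in the space of gradients and *boxes* in the domain, one box for each cell. The main direction at level $j$ is horizontal for even $j$ and vertical for odd $j$. A cell of level $j$ has sides $\ell_j\times\ell_{j+1}$, and a box has sides $p_j\times2p_{j+1}$, the main direction being listed first. The initial cell is $S$, and the initial box is centered at the origin.

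Cut each cell along its side of length $\ell_j$ into $P_j$ equal parts. These are the cells of level $j+1$. In the corresponding box, place $P_j$ nonoverlapping slots of size $4p_{j+2}\times2p_{j+1}$, one for each new cell. They fit because $4P_jp_{j+2}\le p_j$. The new box is the concentric rectangle with half the sides of its slot.

Fix a smooth $\chi$ equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. In coordinates centered at a slot, with $x_1$ along the main direction of level $j$, put
$$h(x):=a\,x_1\,\chi\Big(\frac{x_1}{4p_{j+2}}\Big)\chi\Big(\frac{x_2}{2p_{j+1}}\Big).$$
Here $a$ is the displacement from the center of the old cell to that of the new one, so $|a|\le\ell_j$. On the new box, $\nabla h$ equals this displacement. With $C_0$ depending only on $\chi$,
$$|\partial_1h|\le C_0\ell_j,\qquad|\partial_2h|\le C_0\ell_j\,\frac{p_{j+2}}{p_{j+1}},\qquad\|\nabla^2h\|\le C_0\frac{\ell_j}{p_{j+2}}.$$

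Let $\psi$ be the sum of these functions over $0\le j<J$. Its gradient range contains the centers of all cells of level $J$, so it is $\rho$-dense for large $J$. Step $j$ contributes $O(\ell_jp_{j+2}^{-(r-1)})$ to the $C^r$ norm. These bounds are summable by the choice of $L$.

Every value of $\nabla\psi$ lies, for some $j$, in a rectangle with half-sides $C_0\ell_j$ and $C_0\ell_jp_{j+2}/p_{j+1}$ about the center of a cell of level $j$. There are $1/(\ell_j\ell_{j+1})$ such cells. The total area is therefore at most
$$\sum_{j\ge0}4C_0^2\frac{\ell_j}{\ell_{j+1}}\frac{p_{j+2}}{p_{j+1}}\le4C_0^2\kappa\sum_{j\ge0}(j+2)^{-2}.$$
This is at most $1/2$ for small $\kappa$. □

We now combine such maps over all scales. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^k$, let $\nabla'$ be the gradient in $x'$, and put $I:=[-1,1]^{k+2}$. A map $H$ *misses $a$ by $\rho$* if
$$a\notin H(I)\quad\text{and}\quad\operatorname{dist}(a,H(\tfrac12I))\le\rho.$$

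**Lemma 4.4** *Let $s,\sigma\ge0$ and $2s+\sigma<k+2$. There is $\theta\in(0,1)$ with the following property.*

*For all large $j$, let $\mathcal G_j$ be a family of at most $\theta^{-\sigma j}$ smooth maps $\mathbb R^{k+2}\to\mathbb R^2$, supported in the interior of $2I$, with $C^s$ norms bounded independently of $j$. Suppose that the points of $S$ missed by $\rho_j$ by some member of $\mathcal G_j$ have measure at least $1/2$. Then there are a compactly supported $\Phi\in C^s$ and a set $W\subset S$ of measure at least $1/2$ such that, for each $a\in W$ and infinitely many $j$, some $x_j\in I$ satisfies*
$$\|\Phi(x_j)-a\|\le\theta^{sj}\rho_j,\qquad\operatorname{dist}(x_j,\Phi^{-1}(a))\ge\theta^{j+1}/4.\tag{5}$$

*Suppose in addition that the members of the families are of the form $\nabla'\psi$, with $\psi$ supported in the interior of $2I$ and uniformly bounded in $C^{s+1}$. Then $\Phi=\nabla'\varphi$ for a compactly supported $\varphi\in C^{s+1}$.*

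**Proof.** Put $\theta:=1/(2b)$, $B:=\lfloor\theta^{-s}\rfloor+1$ and $M:=\lceil\theta^{-\sigma}\rceil$. Fix $b$ so large that $B^2M+1\le b^{k+2}$. Build a tree of cubes from $\frac12I$. In each cube, reserve one compartment and use $B^2M$ others for children.

To each node $\tau$ we attach a square cell with center $c_\tau$. The root has the cell $S$. The cell of a node is divided into $B^2$ equal squares, and each square is attached to $M$ children. Thus every cell of level $j$ belongs to $M^j$ nodes.

For $\tau$ of level $j\ge1$, with parent $\tau^-$ and cube center $x^\tau$, put
$$\varphi_\tau(x):=\langle c_\tau-c_{\tau^-},\,x'-(x^\tau)'\rangle\chi_\tau(x).$$
Its $C^{s+1}$ norm is $O((B\theta^s)^{-j})$, and $\nabla'\varphi_\tau=c_\tau-c_{\tau^-}$ on $Q_\tau$.

For each cell of a large level $j$, assign the members of $\mathcal G_j$ to distinct nodes having that cell. Suppose that $H$ is assigned to $\tau$. The reserved compartment in $Q_\tau$ has the form $\hat x+2\lambda I$, where $\lambda=\theta^{j+1}/2$. Put
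$$H_\tau(x):=B^{-j}H\big((x-\hat x)/\lambda\big).$$
Its $C^s$ norm is also $O((B\theta^s)^{-j})$. Since $B\theta^s>1$, the map
$$\Phi:=\sum_\tau\nabla'\varphi_\tau+\sum_\tau H_\tau$$
is of class $C^s$. If $H=\nabla'\psi$, then $H_\tau$ is the partial gradient of $B^{-j}\lambda\psi((x-\hat x)/\lambda)$, whose $C^{s+1}$ norm has the same bound. This proves the last assertion.

On $\hat x+\lambda I$ we have $\Phi=c_\tau+H_\tau$. If $H$ misses $w$ by $\rho_j$, then (5) holds for $a=c_\tau+B^{-j}w$ and some $x_j\in\hat x+\frac12\lambda I$. These values $a$ fill at least half of every cell of level $j$. The upper limit, over $j$, of the sets so obtained has measure at least $1/2$. We take it as $W$. □

**Theorem 4.5** *Let $m\ge1$, $r\ge1$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. In each of the following cases, there is an unconstrained problem with $m$ objectives of class $C^r$ that violates $\omega$ at a set of tilts of positive measure:*

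*(a) $r<m+1$ and $\omega(\varepsilon)=(\varepsilon\log(1/\varepsilon))^{1/m}$;*

*(b) $r<\max\{2,(m-1)/2\}$ and $\omega$ is any prescribed modulus;*

*(c) $(m-1)/2\le r<(m+1)/2$ and $\omega(\varepsilon)=\varepsilon^\alpha$, where $\alpha>\dfrac{2r-m+1}{2r+m-1}$.*

*For vector variational inequalities with fields of class $C^{r-1}$, the same is true in the following case:*

*(d) $r<(m+3)/2$ and $\omega$ is any prescribed modulus.*

**Proof.** Put $k:=m-1$ and $s:=r-1$. Let $\varphi(x',x'')$ be compactly supported and of class $C^r$, where $x''\in\mathbb R^k$ and $x'$ has one or two components. Choose $b_1,\dots,b_m\in\mathbb R^k$ whose convex hull contains the ball of radius $1+\sup\|\nabla\varphi\|$ about the origin. Define
$$f_i(x):=\varphi(x)+\langle b_i,x''\rangle.$$
For $v=(v',v'')$ with $\|v''\|\le1$, the weights can cancel the $x''$-component of the residual. Hence
$$\min_{y^*\in\Lambda}\|y^*\circ\nabla f(x)-v\|=\|\nabla'\varphi(x)-v'\|.\tag{6}$$
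It therefore suffices to find $\varphi$ such that $\nabla'\varphi$ violates $\omega$ on a set of positive measure. Lemma 4.1 settles (a).

For the other cases, fix a smooth $\chi$ equal to $1$ on $I$ and supported in the interior of $2I$.

(b) If $r<k/2$, take $F$ from Lemma 4.2 with $q=k$ and smoothness $r$, and put
$$\psi(x):=\chi(x)\langle x',F(x'')\rangle.\tag{7}$$
On $I$ we have $\nabla'\psi=F(x'')$, so $\nabla'\psi$ misses almost every point of $S$ by $\rho$. If $r<2$, take instead $\psi(x):=\chi(x)\psi_0(x')$, with $\psi_0$ from Lemma 4.3. Then at least half of $S$ is missed by $\rho$.

In both cases $\|\psi\|_{C^r}$ is bounded independently of $\rho$, and $2s<k+2$. Apply Lemma 4.4 with $\sigma=0$, choosing $\rho_j\to0$ so that $\omega(\rho_j)\le\theta^j/j$. By (5), $\omega$ is violated on $W$.

(c) Here $k\ge1$. As $\sigma\uparrow k+4-2r$ and $\gamma\downarrow2-k/r$, we have
$$s+\frac\sigma\gamma\to\frac{2r+k}{2r-k},$$
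where the limit is $+\infty$ if $2r=k$. Fix $\sigma$ and $\gamma$ in these ranges with $\alpha(s+\sigma/\gamma)>1$.

Use the functions (7) for the whole family of Lemma 4.2, taking $\rho_j=C_1\theta^{\sigma j/\gamma}$. For a large constant $C_1$, the family has at most $\theta^{-\sigma j}$ members. Lemma 4.4 gives residuals at most $C_1\theta^{j(s+\sigma/\gamma)}$ and distances at least $\theta^{j+1}/4$. Thus $\varepsilon^\alpha$ is violated on $W$.

(d) Now $s<(k+2)/2$. Take $F$ from Lemma 4.2 with $q=k+2$ and smoothness $s$. Apply Lemma 4.4 to the maps $\chi F$, with $\sigma=0$ and $\rho_j$ as in (b). The resulting map $\Phi$ violates $\omega$ on $W$. Let $G(x)$ have the rows $(\Phi(x),b_i)$, where $\operatorname{conv}\{b_i\}\supset\mathbb B$. Then (6) holds with $G$ and $\Phi$ in place of $\nabla f$ and $\nabla'\varphi$. □

The lower bound for $\alpha$ in (c) is smaller than $1/m$ precisely because $r<(m+1)/2$. Together, (b) and (c) show that Theorem 3.3(i), with $\mu=m$, fails for every $1\le r<(m+1)/2$. Part (d) shows that the hypothesis $r\ge(m+3)/2$ is exact in the setting of Remark 3.6. The same constructions show that Theorem 2.3 is sharp.

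**Corollary 4.6** *Let $k\ge0$ and $s\ge0$.*

*(i) If $d\ge2$ and $s<(k+2)/2$, then for every modulus $\omega$ there is a $C^s$ map $\mathbb R^{d+k}\to\mathbb R^d$ that violates $\omega$ on a set of positive measure.*

*(ii) If $d\ge1$ and $s<k+1$, there is such a map for $\omega(\varepsilon)=(\varepsilon\log(1/\varepsilon))^{1/(k+1)}$.*

**Proof.** Use $(x,p)\mapsto(\Phi(x),p)$. For (i), take $\Phi$ from the proof of Theorem 4.5(d) and $p\in\mathbb R^{d-2}$. For (ii), take $\Phi=\partial_1\varphi$ from Lemma 4.1 and $p\in\mathbb R^{d-1}$. □

**Remark 4.7** For optimization problems with $m\ge2$, we have not decided whether Theorem 3.3, with $\mu=m$, holds when
$$\max\{2,(m+1)/2\}\le r<(m+3)/2.$$
The counterexamples concern the tilts $f-\langle v,\cdot\rangle e$. We do not claim that they persist when every objective receives an independent linear perturbation.
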